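# A short proof of superlinear convergence for the Newton-accelerated proximal gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal gradient step often reveals a manifold along which a nonsmooth objective is smooth. Bareilles, Iutzeler and Malick proved that alternating such steps with Riemannian Newton-type steps yields superlinear convergence to nondegenerate critical points, without convexity. We give a short, self-contained proof of their theorem. It rests on one inequality, read off from the definition of a proximal point. Tested at the critical point, this inequality bounds the error after a proximal gradient step. Tested at a nearby point of the manifold, it shows that the step lands on the manifold. No regularity theory for the proximity operator is needed, and no subgradient is taken off the manifold. We also prove directly the convergence theorems for the Newton and truncated Newton variants with line search.

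## 1 Introduction

Many nonsmooth functions used in optimization are smooth along suitable submanifolds: the $\ell_1$ norm along vectors of fixed support, for instance, or the nuclear norm along matrices of fixed rank. Partial smoothness [10] describes this situation in general. We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x), \tag{$\mathcal P$}$$

where $f$ is smooth and the proximity operator of $g$ returns a point together with a manifold containing it.

Bareilles, Iutzeler and Malick [1] follow each proximal gradient step by a Riemannian step on the returned manifold. Their main theorem [1, Th. 3.2] says that, once the iterates accumulate at a structured critical point, they stay on its manifold and inherit the order of convergence of the Riemannian step. They apply it to the Newton and truncated Newton methods [1, Th. 4.1 and 4.2].

Their proof extends [4, Th. 28] and shows that the proximal gradient map is $\mathcal C^1$ and manifold-valued. It builds a candidate point by the implicit function theorem and proves it critical by a separation argument. It then recognizes the candidate as the proximal point through a theorem of Poliquin and Rockafellar on proximal maps of prox-regular functions [13, Th. 4.4]. Smoothness of the proximal map is also established in the later works [3, 8].

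A second route to identification goes through subgradients: a convergent sequence eventually lies on the manifold if its function values and suitable subgradients converge too [9, Th. 5.3], [7]. The shortest proof of this fact that we know, and the work closest to ours, is that of Wu, Lee and Xie [14, Lem. 3.5]; see also their growth estimate [14, Th. 3.6]. They write the manifold as a graph and perturb the reference subgradient in a normal direction, and we use both ideas. Their lemma can be substituted into the proof of [1]. One must then still control the proximal points, prove that their function values converge, and produce subgradients at them.

We show here that these intermediate results can be bypassed. A single inequality (Lemma 3.1) gives the two facts on which the theorem depends:

- **Localization.** One application bounds the error after a proximal gradient step, globally and with an explicit constant. This replaces [13, Th. 4.4], and we never need the proximal point to be unique. Comparing proximal points with a quadratic minorant is a classical device; see [13, Sec. 4] and [11, Prop. 2.11].
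- **Identification.** A second application, with finitely many fixed perturbations, shows that the normal offset from the manifold is negligible compared with itself, hence zero. We use no subgradient at the proximal point, no convergence of its function value, and no subsequence.

Section 2 collects the definitions, and Section 3 proves the main theorem. Section 4 treats the two Newton variants. There, one Taylor expansion replaces both the local convergence theorems that [1] quotes and its separate study of the line search [1, Th. B.1]. Appendix A, which is not used elsewhere, recovers the smoothness of the proximal gradient map.

## 2 Preliminaries: definitions and recalls

### 2.1 Recalls on submanifolds

Let $\mathcal M$ be a $\mathcal C^2$ submanifold of $\mathbb R^n$ around $\bar x$. We write $P_x$ for the orthogonal projector onto the tangent space $T_x\mathcal M$, and $N$ for the normal space at $\bar x$. The distance $\operatorname{dist}_{\mathcal M}$ is the infimum of the lengths of curves in $\mathcal M$ joining two points.

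Like any submanifold, $\mathcal M$ is locally a graph over its tangent space (see e.g. [12, Th. 2.2]). Near $\bar x$, it consists of the points

$$\varphi(a)=\bar x+a+h(a),\qquad a\in T_{\bar x}\mathcal M\ \text{small},$$

where $h$ is $\mathcal C^2$ with values in $N$, $h(0)=0$ and $\mathrm Dh(0)=0$. For $x\in\mathbb R^n$ near $\bar x$, the point $\pi(x)=\varphi(P_{\bar x}(x-\bar x))$ therefore satisfies

$$\pi(x)\in\mathcal M,\qquad x-\pi(x)\in N,\qquad \pi(x)\to\bar x\ \text{ as } x\to\bar x. \tag{2.1}$$

If $x=\varphi(a)$ is close to $\bar x$, the curve $s\in[0,1]\mapsto\varphi(sa)$ has speed at most $2\|a\|\le 2\|x-\bar x\|$. Hence

$$\|x-\bar x\|\le\operatorname{dist}_{\mathcal M}(x,\bar x)\le2\|x-\bar x\|\qquad\text{for $x\in\mathcal M$ near $\bar x$}. \tag{2.2}$$

The left inequality holds on all of $\mathcal M$.

### 2.2 Recalls on nonsmooth analysis

Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with limiting subdifferential $\partial g$. A point $x$ is *critical* for $(\mathcal P)$ if $-\nabla f(x)\in\partial g(x)$.

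**Proximity operator.** For $\gamma>0$, $\operatorname{prox}_{\gamma g}(z)$ is the set of minimizers of $g+\frac1{2\gamma}\|\cdot-z\|^2$. Expanding the squares shows that any $x\in\operatorname{prox}_{\gamma g}(z)$ satisfies

$$\gamma\big(g(x)-g(p)\big)\le\langle z-p,\,x-p\rangle-\tfrac12\|x-p\|^2\qquad\text{for all }p\in\mathbb R^n. \tag{2.3}$$

**Prox-regularity.** The function $g$ is *$r$-prox-regular* at $\bar x$ if $g(\bar x)$ is finite and, for each $\bar v\in\partial g(\bar x)$, there is $\varepsilon>0$ such that

$$g(x)\ge g(p)+\langle w,x-p\rangle-\tfrac r2\|x-p\|^2 \tag{2.4}$$

whenever $w\in\partial g(p)$ and the four numbers $\|x-\bar x\|$, $\|p-\bar x\|$, $\|w-\bar v\|$ and $g(p)-g(\bar x)$ are less than $\varepsilon$.

**Partial smoothness.** The function $g$ is *partly smooth* at $\bar x$ relative to $\mathcal M$ if:

- its restriction to $\mathcal M$ is $\mathcal C^2$ near $\bar x$;
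- it is Clarke regular and has a subgradient at each point of $\mathcal M$ near $\bar x$;
- the affine hull of $\partial g(\bar x)$ is a translate of $N$;
- $\partial g$ is continuous at $\bar x$ along $\mathcal M$.

The last condition implies that

$$\operatorname{dist}(\bar w,\partial g(p))\to0\quad\text{as $p\to\bar x$ in $\mathcal M$, for each }\bar w\in\partial g(\bar x). \tag{2.5}$$

## 3 Proximal gradient with a general Riemannian acceleration

We keep the setting of [1].

**Assumption 1.** The function $f$ is $\mathcal C^2$ with $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous, $\operatorname{prox}_{\gamma g}$ has nonempty values for every $\gamma>0$, and $F$ is bounded below.

Write $\mathsf T(y)=\operatorname{prox}_{\gamma g}(y-\gamma\nabla f(y))$. This set may contain several points.

> **Algorithm 1.** Given $y_0$ and a stepsize $\gamma$, repeat for $k=1,2,\dots$
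> 1. Choose $x_k\in\mathsf T(y_{k-1})$ and obtain its manifold $\mathcal M_k\ni x_k$.
> 2. Take a Riemannian step $y_k=\operatorname{ManAcc}_{\mathcal M_k}(x_k)\in\mathcal M_k$.

**Definition** ([1, Def. 3.2]). Let $r>0$, $\bar x\in\mathcal M$ and $\bar v=-\nabla f(\bar x)$. The point $\bar x$ is an *$r$-structured critical point* if:

1. $\bar x=\operatorname{prox}_{g/r}(\bar x+\bar v/r)$;
2. $\bar v$ lies in the relative interior of $\partial g(\bar x)$;
3. $g$ is $r$-prox-regular at $\bar x$;
4. $g$ is partly smooth at $\bar x$ relative to $\mathcal M$.

It is understood that $\mathcal M_k=\mathcal M$ whenever $x_k$ lies on $\mathcal M$ near $\bar x$. This convention is implicit in [1], whose proof iterates $\mathsf T\circ\operatorname{ManAcc}_{\mathcal M}$.

Throughout this section, Assumption 1 holds, $\bar x\in\mathcal M$ is an $r$-structured critical point, and $0<\gamma<1/r$.

### 3.1 Localization of proximal gradient points

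**Lemma 3.1.** *Let $x\in\operatorname{prox}_{\gamma g}(z)$. If $g(p)$ is finite and $(x,p,w)$ satisfies (2.4), then*

$$\frac{1-\gamma r}{2}\,\|x-p\|^2\le\langle z-p-\gamma w,\ x-p\rangle. \tag{3.1}$$

*Proof.* By (2.4), the left side of (2.3) is at least $\gamma\langle w,x-p\rangle-\frac{\gamma r}2\|x-p\|^2$. Rearranging gives (3.1). ∎

We first take $p=\bar x$.

**Proposition 3.2 (Localization).** *For all $y\in\mathbb R^n$ and $x\in\mathsf T(y)$,*

$$\|x-\bar x\|\le C\|y-\bar x\|,\qquad\text{where } C=\frac{2(1+\gamma L)}{1-\gamma r}.$$

*Proof.* Condition 1 says that $\bar x$ minimizes $g+\frac r2\|\cdot-\bar x\|^2-\langle\bar v,\cdot-\bar x\rangle$. In other words, (2.4) holds for every $x$ when $(p,w)=(\bar x,\bar v)$. Apply (3.1) with $z=y-\gamma\nabla f(y)$. The vector

$$z-\bar x-\gamma\bar v=y-\bar x-\gamma\big(\nabla f(y)-\nabla f(\bar x)\big)$$

has norm at most $(1+\gamma L)\|y-\bar x\|$, and the Cauchy–Schwarz inequality gives the result. ∎

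### 3.2 Identification of the manifold

We now take $p=\pi(x)$, the comparison point also used in [14].

**Proposition 3.3 (Identification).** *For all $y$ near $\bar x$, we have $\mathsf T(y)\subset\mathcal M$.*

*Proof.* Let $\varepsilon$ be given by prox-regularity for $\bar v$, and let $e_1,\dots,e_m$ be an orthonormal basis of $N$. The set $\partial g(\bar x)$ has affine hull $\bar v+N$ and contains $\bar v$ in its relative interior. We can thus fix $t\in(0,\varepsilon)$ such that all the vectors $\bar v\pm te_i$ belong to $\partial g(\bar x)$.

Let $x\in\mathsf T(y)$, $z=y-\gamma\nabla f(y)$ and $p=\pi(x)$. Below, $o(1)$ denotes quantities that vanish as $y\to\bar x$, uniformly in the choice of $x$. Proposition 3.2, (2.1) and the continuity of $g$ on $\mathcal M$ give

$$x=\bar x+o(1),\qquad p=\bar x+o(1),\qquad g(p)=g(\bar x)+o(1),\qquad z=\bar x+\gamma\bar v+o(1).$$

For each $e\in\{\pm e_1,\dots,\pm e_m\}$, (2.5) provides $w\in\partial g(p)$ with $w=\bar v+te+o(1)$. For $y$ near $\bar x$, the triple $(x,p,w)$ satisfies (2.4) by prox-regularity. So (3.1) yields

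$$0\le\langle z-p-\gamma w,\ x-p\rangle=\langle-\gamma te+o(1),\ x-p\rangle .$$

Using both signs, we get $|\langle e_i,x-p\rangle|\le o(1)\|x-p\|$ for every $i$. Since $x-p\in N$, it follows that $\|x-p\|\le o(1)\|x-p\|$. Hence $x=p\in\mathcal M$ for $y$ near $\bar x$. ∎

### 3.3 Superlinear rate

The following statement contains [1, Th. 3.2], which assumes in addition that $\gamma<1/L$ and $\theta<1$.

**Theorem 3.4.** *Under Assumption 1, suppose that the sequence $(y_k)$ of Algorithm 1 has a limit point $\bar x$ such that:*

- *(i) $\bar x\in\mathcal M$ is an $r$-structured critical point with $r<1/\gamma$;*
- *(ii) for some $q,\theta>0$ and all $x\in\mathcal M$ near $\bar x$,*
$$\operatorname{dist}_{\mathcal M}(\operatorname{ManAcc}_{\mathcal M}(x),\bar x)\le q\operatorname{dist}_{\mathcal M}(x,\bar x)^{1+\theta}.$$

*Then $x_k\to\bar x$ and, for all large $k$,*

$$x_k\in\mathcal M\qquad\text{and}\qquad\operatorname{dist}_{\mathcal M}(x_{k+1},\bar x)\le2Cq\,\operatorname{dist}_{\mathcal M}(x_k,\bar x)^{1+\theta}.$$

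*Proof.* By Propositions 3.2 and 3.3, (2.2) and (ii), there is $\delta>0$ such that $\|y_{k-1}-\bar x\|\le\delta$ implies

$$x_k\in\mathcal M,\qquad\operatorname{dist}_{\mathcal M}(x_k,\bar x)\le2C\|y_{k-1}-\bar x\|,\qquad\|y_k-\bar x\|\le q\operatorname{dist}_{\mathcal M}(x_k,\bar x)^{1+\theta}. \tag{3.2}$$

Shrink $\delta$ so that $q(2C)^{1+\theta}\delta^\theta\le\frac12$. Then (3.2) also gives $\|y_k-\bar x\|\le\frac12\|y_{k-1}-\bar x\|$.

Since $\bar x$ is a limit point, some $y_K$ lies within $\delta$ of it. By induction, (3.2) holds for all $k>K$, and both sequences converge to $\bar x$. The rate follows by combining the first inequality of (3.2) at index $k+1$ with the second at index $k$. ∎

The proof uses (ii) only for the pairs $(x_k,y_k)$ with $k$ large. The Riemannian step may therefore depend on $k$, provided that (ii) holds uniformly.

## 4 Newton acceleration

We turn to the two concrete updates of [1]. As there, $F$ is taken to be $\mathcal C^2$ on each returned manifold near the current point, and each manifold carries a smooth retraction $\mathrm R$. Since $\mathrm R_x(0)=x$ and $\mathrm{DR}_x(0)$ is the identity, Taylor's formula gives

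$$\mathrm R_x(d)=x+d+O(\|d\|^2)\qquad\text{for small } d\in T_x\mathcal M,\ \text{locally uniformly in }x. \tag{4.1}$$

Let $G(x)=\operatorname{grad}F(x)$ be the Riemannian gradient. We view the Riemannian Hessian as the $n\times n$ matrix $H(x)=\operatorname{Hess}F(x)\circ P_x$. By definition, along any curve $c$ in the manifold,

$$(F\circ c)'=\langle G(c),c'\rangle\qquad\text{and}\qquad P_c\,(G\circ c)'=H(c)c'.$$

Both updates start by computing a tangent direction $d$, with $d=0$ if $G(x)=0$.

- **Newton** solves $G(x)+H(x)d=0$.
- **Truncated Newton** [6] runs conjugate gradients on this equation, starting from $0$, until $\|G(x)+H(x)d\|\le\eta\|G(x)\|$. If it first meets a search direction of nonpositive curvature, it returns the current iterate, or $-G(x)$ if no step has been made.

The new point is $\mathrm R_x(\alpha d)$. The stepsize is found by backtracking from $\alpha=1$ until the Armijo condition

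$$F(\mathrm R_x(\alpha d))\le F(x)+m_1\alpha\langle G(x),d\rangle \tag{4.2}$$

holds, where $m_1\in(0,\frac12)$ is fixed.

### 4.1 Functional descent & global convergence

The global statement follows from the usual descent argument, which again needs only (2.3).

**Lemma 4.1.** *Under Assumption 1, let $\gamma\in(0,1/L)$ and suppose that $F(y_k)\le F(x_k)$ for all $k\ge1$. Then the limit points of $(x_k)$ are critical, and $F$ takes the same value at all of them.*

*Proof.* Take $x=x_{k+1}$, $z=y_k-\gamma\nabla f(y_k)$ and $p=y_k$ in (2.3). Together with $f(x)\le f(p)+\langle\nabla f(p),x-p\rangle+\frac L2\|x-p\|^2$, this gives

$$F(x_{k+1})+\frac{1-\gamma L}{2\gamma}\|x_{k+1}-y_k\|^2\le F(y_k)\le F(x_k).$$

So $F(x_k)$ has a finite limit $F_\infty$, and $x_{k+1}-y_k\to0$.

Suppose that $x_{k+1}\to\hat x$ along a subsequence. Along it, $y_k\to\hat x$ and $g(x_{k+1})\to\ell:=F_\infty-f(\hat x)$. Passing to the limit in (2.3) with $p$ fixed, we obtain

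$$g(p)\ge\ell-\langle\nabla f(\hat x),p-\hat x\rangle-\tfrac1{2\gamma}\|p-\hat x\|^2\qquad\text{for all }p.$$

The choice $p=\hat x$ gives $g(\hat x)\ge\ell$, and lower semicontinuity gives the reverse inequality. Thus $F(\hat x)=F_\infty$, and the display shows that $-\nabla f(\hat x)\in\partial g(\hat x)$. ∎

### 4.2 Local rate & unit stepsize

We use local Lipschitz continuity of the Riemannian Hessian only in the form

$$\|H(x)-H(\bar x)\|=O(\|x-\bar x\|)\qquad\text{for $x\in\mathcal M$ near $\bar x$}. \tag{4.3}$$

This also follows from the definition by parallel transport, since transport along a short curve of length $l$ moves a unit vector by $O(l)$ in $\mathbb R^n$.

The next lemma carries out, in the ambient space, the classical Euclidean computations for inexact Newton steps [5] and for the unit stepsize [2, Th. 4.16].

**Lemma 4.2.** *Suppose that $F$ is $\mathcal C^2$ on $\mathcal M$ near $\bar x$, that $G(\bar x)=0$ and $\operatorname{Hess}F(\bar x)\succ0$, and that (4.3) holds. Fix $\kappa\ge0$ and $\theta\in(0,1]$. For all $x\in\mathcal M$ near $\bar x$ and all $d\in T_x\mathcal M$ with*

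$$\|G(x)+H(x)d\|\le\kappa\|G(x)\|^{1+\theta}, \tag{4.4}$$

*we have $\|\mathrm R_x(d)-\bar x\|=O(\|x-\bar x\|^{1+\theta})$ uniformly in $d$, and (4.2) holds with $\alpha=1$.*

*Proof.* Write $x=\varphi(a)$, $\rho=\|a\|\le\|x-\bar x\|$, $\bar H=H(\bar x)$, and $c(s)=\varphi(sa)$ for $s\in[0,1]$. Then $c'(s)=a+O(\rho^2)$ and $x-\bar x=a+O(\rho^2)$.

The maps $G$ and $P$ are $\mathcal C^1$ on $\mathcal M$, so $G(c)$ and $(P_c)'$ are both $O(\rho)$. Differentiating the identity $G\circ c=P_c\,(G\circ c)$ and using (4.3), we get

$$(G\circ c)'=H(c)c'+(P_c)'G(c)=\bar Ha+O(\rho^2).$$

We integrate this, and then integrate $(F\circ c)'=\langle G(c),c'\rangle$:

$$G(c(s))=s\bar Ha+O(\rho^2),\qquad F(x)=F(\bar x)+\tfrac12\langle\bar Ha,a\rangle+O(\rho^3). \tag{4.5}$$

*Rate.* The vector $b=c'(1)\in T_x\mathcal M$ satisfies $H(x)b=\bar Ha+O(\rho^2)=G(x)+O(\rho^2)$. By (4.4), $H(x)(d+b)=O(\rho^{1+\theta})$. By continuity, $H(x)$ is uniformly positive definite on $T_x\mathcal M$ for $x$ near $\bar x$. Therefore

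$$d=-b+O(\rho^{1+\theta})=-a+O(\rho^{1+\theta}),$$

and (4.1) gives $\mathrm R_x(d)=\bar x+O(\rho^{1+\theta})$.

*Stepsize.* Applied at the point $\mathrm R_x(d)$, (4.5) gives $F(\mathrm R_x(d))=F(\bar x)+O(\rho^{2+2\theta})$. Hence

$$F(\mathrm R_x(d))-F(x)-m_1\langle G(x),d\rangle=-\left(\tfrac12-m_1\right)\langle\bar Ha,a\rangle+O(\rho^{2+\theta}).$$

This is nonpositive for small $\rho$, since $\bar H$ is positive definite on $T_{\bar x}\mathcal M$. ∎

### 4.3 Riemannian (truncated) Newton & superlinear convergence

We can now prove [1, Th. 4.1 and 4.2] together.

**Theorem 4.3.** *Under Assumption 1, run Algorithm 1 with $\gamma\in(0,1/L)$. Use either the truncated Newton update, or the Newton update with $\operatorname{Hess}F(x_k)\succ0$ at every iteration. Then the limit points of $(x_k)$ are critical, and $F$ takes the same value at all of them.*

*Suppose moreover that $(y_k)$ has a limit point $\bar x$ such that:*

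- *(i) $\bar x\in\mathcal M$ is an $r$-structured critical point with $r<1/\gamma$;*
- *(ii) the Riemannian Hessian of $F$ on $\mathcal M$ is positive definite at $\bar x$ and Lipschitz continuous near $\bar x$.*

*For Newton, set $\theta=1$. For truncated Newton, suppose that $\eta_k=O(\|\operatorname{grad}F(x_k)\|^\theta)$ with $\theta\in(0,1]$. Then $x_k\in\mathcal M$ for all large $k$, $x_k\to\bar x$, and*

$$\operatorname{dist}_{\mathcal M}(x_{k+1},\bar x)=O\big(\operatorname{dist}_{\mathcal M}(x_k,\bar x)^{1+\theta}\big).$$

*Proof.* Every nonzero direction $d$ produced by the updates satisfies $\langle G,d\rangle<0$. This is clear for $d=-G$, and in the other cases $\langle G,d\rangle=-\langle Hd,d\rangle<0$. For Newton, this follows from the equation and the positive definiteness of the Hessian. For conjugate gradients, it holds because $d$ is a combination of $H$-conjugate directions of positive curvature, all orthogonal to the residual $G+Hd$.

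Since $F(\mathrm R_x(\alpha d))=F(x)+\alpha\langle G,d\rangle+o(\alpha)$, the backtracking terminates and $F(y_k)\le F(x_k)$. Lemma 4.1 gives the first claim.

Now assume (i) and (ii). As seen in Proposition 3.2, (2.4) holds for all $x$ with $(p,w)=(\bar x,\bar v)$. Thus $F(x)\ge F(\bar x)-\frac{r+L}2\|x-\bar x\|^2$, which forces $G(\bar x)=0$.

Near $\bar x$ the Hessian is positive definite, so conjugate gradients stop only through the residual test. Both updates therefore satisfy (4.4), with a fixed $\kappa$, whenever $k$ is large and $x_k\in\mathcal M$ is near $\bar x$. By Lemma 4.2 and (2.2), the unit step is then accepted and hypothesis (ii) of Theorem 3.4 holds uniformly. That theorem gives the remaining claims. ∎

## 5 Concluding remarks

Propositions 3.2 and 3.3 use $g$ only through quadratic minorants based at points of $\mathcal M$. They need one global minorant at $\bar x$, and $2\operatorname{codim}\mathcal M$ minorants at each nearby point of $\mathcal M$, valid on a fixed neighborhood of $\bar x$ and with slopes tending to $\bar v\pm te_i$.

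Such minorants can exist even when identification through subgradients fails. Take $f=0$, $\mathcal M=\{0\}\subset\mathbb R$ and $g(x)=|x|+x^2\sin(x^{-2})$, with $g(0)=0$. Then $g(x)\ge wx-x^2$ for all $x$ and all $|w|\le1$, so both proofs apply with $r=2$. Yet $g'$ changes sign arbitrarily close to $0$. Critical points outside $\mathcal M$ thus accumulate at $0$, and $\mathcal M$ is not identifiable in the sense of [7, 14].

## Appendix A. Complement on the smoothness of the proximal gradient

The convergence proof in [1] starts from the following fact, which is the case $\bar y=\bar x$ of [1, Th. 3.1]. We did not need it, but it follows quickly from identification.

**Proposition A.1.** *In the setting of Section 3, $\mathsf T$ is single-valued and $\mathcal C^1$ near $\bar x$.*

*Proof.* Let $\bar z=\bar x+\gamma\bar v$. The function $\psi(a,z)=g(\varphi(a))+\frac1{2\gamma}\|\varphi(a)-z\|^2$ is $\mathcal C^2$ near $(0,\bar z)$. Inequality (2.4) with $(p,w)=(\bar x,\bar v)$ gives

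$$\psi(a,\bar z)-\psi(0,\bar z)\ge\frac{1-\gamma r}{2\gamma}\|a\|^2 .$$

So $\nabla_a\psi(0,\bar z)=0$ and $\nabla^2_{aa}\psi(0,\bar z)\succ0$. By the implicit function theorem, for $z$ near $\bar z$ the equation $\nabla_a\psi(a,z)=0$ has a unique small solution $a(z)$, which is $\mathcal C^1$ in $z$.

Let $y$ be near $\bar x$ and $z=y-\gamma\nabla f(y)$. By Propositions 3.2 and 3.3, each point of the nonempty set $\mathsf T(y)$ has the form $\varphi(a)$, where $a$ is small and minimizes $\psi(\cdot,z)$. Hence $\mathsf T(y)=\{\varphi(a(y-\gamma\nabla f(y)))\}$. ∎
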